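# Non-Gaussian Local Maximizers of the Liu–Viswanath Extremal Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian noises $Z_1,Z_2$ and $\mu\ge1$, a Gaussian input maximizes $h(X+Z_1)-\mu h(X+Z_2)$ under a covariance constraint. The known monotone path proofs first change the channel or pass to a product space. We show that some such change is in general unavoidable. For every $\mu\ge1$ there are instances with a non-Gaussian local maximizer from which every continuous feasible path to an optimum drops below its starting value. For an input that is suboptimal by $g$, the necessary drop is at most $\mu\log(1+e^{-g/\mu})$. The exponent is sharp when $\mu>1$ and the dimension is unrestricted. In contrast, if the constraint is replaced by a positive definite covariance penalty, the Gaussian optimum is the only local maximizer among all zero-mean inputs of finite variance. The same holds for the Liu–Liu–Poor–Shamai functional with ordered noises. Under the constraint, a local maximizer with vanishing third moments is Gaussian and global, provided that $\mu>1$ or the difference of the noise covariances is nonsingular.

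## I. Introduction

The converse for the multiple-input multiple-output (MIMO) Gaussian broadcast channel [1] can be reduced to the following problem, studied by Liu and Viswanath [2]:

$$
\max_{X:\ \operatorname{cov}(X)\preceq S}\ h(X+Z_1)-\mu\,h(X+Z_2). \tag{1}
$$

Here $X$ takes values in $\mathbb R^p$, $S\succ0$, $\mu\ge1$, and $Z_1,Z_2$ are Gaussian vectors independent of $X$, with covariances $K_1,K_2\succ0$. The objective is in general not concave in the law of $X$, but its maximum is attained by a Gaussian input.

The classical way to prove such a statement is to deform an arbitrary input into the Gaussian one while the objective increases. In [2] this is done after the channel has been enhanced, which changes the objective. Geng and Nair [3] instead rotate two independent copies of a maximizer. Xu and Chen [4], following Wang and Chen [5], construct a monotone path in a product space. Their path needs no enhancement, and it also gives the extremal inequality of Liu, Liu, Poor and Shamai [6] (see also [7]). They motivate the product space by the difficulties of working in the original one.

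It seems not to have been asked whether these difficulties are intrinsic. *Can every feasible input be deformed continuously into an optimal one without decreasing the objective of (1)? Is every local maximizer of (1) global?*

Among Gaussian inputs, the second question has a positive answer, since the Karush–Kuhn–Tucker (KKT) conditions imply global optimality [2], [4]. Lau, Nair and Yao [8] used information-theoretic arguments to prove uniqueness of local maximizers for log-determinant problems of this kind. For functionals arising from interference channels, Abbe and Zheng [9] and J. Liu [10] showed that a Gaussian stationary point can be unstable. These results do not describe the local maximizers of (1) away from the Gaussian family.

In this paper, we answer both questions negatively for every $\mu\ge1$. The obstructions come from simplex codes, and for $\mu>1$ we determine their largest possible depth on the exponential scale. We then show that they depend on the hard covariance constraint and on the skewness of the input. The tool is a trace identity, which can be viewed as an infinitesimal version of the doubling argument of [3] and which requires only local optimality.

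Section II constructs the non-Gaussian local maximizers. Section III treats the penalized problem, and Section IV treats constrained inputs with vanishing third moments. Section V concludes.

Logarithms are natural, and Gaussian laws may be degenerate. We identify an input with its law. Let $\mathcal P$ be the set of zero-mean laws on $\mathbb R^p$ with finite second moments, and let $\mathcal P(S)$ be its subset with covariance at most $S$. We write $Z_K$ for an $\mathcal N(0,K)$ vector independent of everything else, and $I_K(X)=I(X;X+Z_K)$.

## II. The Liu–Viswanath Problem With a Covariance Constraint

Up to an additive constant, the objective of (1) is

$$
F(X)=I_{K_1}(X)-\mu I_{K_2}(X).
$$

Define the *gap* and the *depth* of $X\in\mathcal P(S)$ by

$$
g(X)=\max_{\mathcal P(S)}F-F(X),\qquad d(X)=F(X)-\sup_{(X_t)}\ \min_{0\le t\le1}F(X_t).
$$

The supremum is over weakly continuous paths in $\mathcal P(S)$ from $X$ to a global maximizer. A *trap* is a local maximizer of $F$ on $\mathcal P(S)$, in the weak topology, whose depth is positive. No monotone path leads from a trap to an optimum.

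**Theorem 1.**

1. *For every instance of (1) and every $X\in\mathcal P(S)$,*
$$
d(X)\le\mu\log\bigl(1+e^{-g(X)/\mu}\bigr). \tag{2}
$$
2. *For $\mu=1$, some instance with $p=2$ has a trap.*
3. *For every $\mu>1$, there is a sequence of instances, of varying dimension, with traps $X_n$ such that $g(X_n)\to\infty$ and*
$$
\log d(X_n)=-(1+o(1))\,g(X_n)/\mu. \tag{3}
$$
4. *The instances in parts 2 and 3 can be taken with $K_2\prec K_1$. With one more dimension, they can instead be taken with $K_1-K_2$ indefinite and with $F>0$ at the trap.*

**Remark 1.** A trap is never Gaussian, because a Gaussian local maximizer satisfies the KKT conditions and is then global [4, Theorem 1]. There are no traps when $K_1\preceq K_2$, since the classical path is monotone in that case (Remark 4). For $\mu=1$, $F(X)$ is the secrecy rate of the input $X$. Part 4 thus gives a three-antenna Gaussian wiretap channel with a locally optimal input whose secrecy rate is positive and below capacity.

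### A. Upper Bound

Let $X^*$ be a global maximizer. Let $X_t$ equal $X^*$ with probability $t$ and $X$ otherwise. Then $X_t\in\mathcal P(S)$. The difference

$$
I_K(X_t)-(1-t)I_K(X)-tI_K(X^*)
$$

is the information that the output carries about this random choice. It lies between $0$ and the binary entropy $h_b(t)$. Hence

$$
F(X_t)\ge F(X)+t\,g(X)-\mu h_b(t).
$$

The maximum of $\mu h_b(t)-tg$ over $t$ is $\mu\log(1+e^{-g/\mu})$, which proves (2).

### B. Barrier Construction

Take $S=sI$, $K_1=\tau I$ and $K_2=\sigma I$ with $\sigma<\tau$. Write $Y=X+Z_{\tau I}$, and denote the objective by $F_\sigma$. By Lemma 8 in Appendix A, $F_\sigma(X)<0$ unless $X=0$. Thus $X=0$ is the only global maximizer.

Let $H(X)$ be the Shannon entropy, with $H(X)=\infty$ if $X$ is not discrete. By data processing and lower semicontinuity of mutual information, $F_\sigma$ decreases as $\sigma\downarrow0$ to

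$$
F_0(X)=I(X;Y)-\mu H(X).
$$

When $H(X)<\infty$, this equals $-(\mu-1)H(X)-H(X|Y)$.

We separate inputs from the point mass by the concentration function

$$
\omega(X)=\max_{x\in\mathbb R^p}\mathbb E\,(1-|X-x|)_+ .
$$

It is weakly continuous, because the test functions are uniformly bounded and uniformly Lipschitz. It is at least the mass of the largest atom, with equality when the support points are more than $2$ apart. For $0<w<1$, define the compact sets

$$
\mathcal R=\{X\in\mathcal P(sI):\omega(X)\le w\},\qquad \mathcal W=\{X\in\mathcal P(sI):\omega(X)=w\}.
$$

**Lemma 1.** *Suppose that $\sup_{\mathcal R}F_0>\sup_{\mathcal W}F_0+\delta$ for some $\delta>0$. Then, for all small $\sigma$,*

$$
\max_{\mathcal R}F_\sigma\ge\max_{\mathcal W}F_\sigma+\delta, \tag{4}
$$

*and every maximizer of $F_\sigma$ on $\mathcal R$ is a trap of depth at least $\delta$. Its gap tends to $-\sup_{\mathcal R}F_0$ as $\sigma\to0$.*

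*Proof.* Each $F_\sigma$ is weakly continuous by Lemma 9. On a compact set, the sets $\{F_\sigma\ge c\}$ are nested and compact, with intersection $\{F_0\ge c\}$. Therefore $\max F_\sigma\to\sup F_0$ on both $\mathcal R$ and $\mathcal W$, and (4) follows.

A maximizer on $\mathcal R$ then lies in the relatively open set $\{\omega<w\}$, so it is a local maximizer. Since $\omega(0)=1$, every path from it to $0$ meets $\mathcal W$. ∎

We will use two elementary estimates. Let $X\in\mathcal P(sI)$ be discrete, with masses $\pi_u$. The inequality $\sum_u\pi_uuu^T\preceq sI$ gives

$$
\pi_u|u|^2\le s,\qquad |u-v|^2\le s\,(\pi_u^{-1}+\pi_v^{-1}). \tag{5}
$$

Applying $\log(1+\sum_jt_j)\le\sum_j\sqrt{t_j}$ to the reciprocal of the posterior probability gives

$$
H(X|Y)\le\sum_{u\ne v}\sqrt{\pi_u\pi_v}\;e^{-|u-v|^2/(8\tau)}, \tag{6}
$$

where the sum is over ordered pairs.

### C. Lower Bound for $\mu=1$

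Take $p=2$, $s=1$ and $w=2/5$. The uniform law on the vertices of a centered equilateral triangle of side $\sqrt6$ has covariance $I$ and $\omega=1/3$. By (6),

$$
\sup_{\mathcal R}F_0\ge-2e^{-3/(4\tau)}.
$$

By Lemma 1, it suffices to show that $\sup_{\mathcal W}F_0\le-4e^{-3/(4\tau)}$ for small $\tau$. Suppose otherwise. Then there are $\tau_n\to0$ and discrete $X_n\in\mathcal W$ with

$$
H(X_n|Y_n)\le4e^{-3/(4\tau_n)}. \tag{7}
$$

Along a subsequence, $X_n$ converges weakly to some $X\in\mathcal W$.

We claim that distinct support points of $X$ are at least $\sqrt6$ apart. If $u$ and $v$ are closer, take disjoint open balls $\mathcal B_u,\mathcal B_v$ of a radius $\epsilon$ so small that

$$
r=|u-v|/2+2\epsilon<\sqrt6/2.
$$

For large $n$, $X_n$ gives each ball mass at least some $c>0$. On the $\epsilon$-ball around $(u+v)/2$, each of $\mathcal B_u,\mathcal B_v$ contributes at least $c(2\pi\tau_n)^{-1}e^{-r^2/(2\tau_n)}$ to the density of $Y_n$. Since $h_b(t)\ge\min(t,1-t)$,

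$$
H(X_n|Y_n)\ge H\bigl(1\{X_n\in\mathcal B_u\}\,\big|\,Y_n\bigr)\ge\frac{c\,\epsilon^2}{2\tau_n}\,e^{-r^2/(2\tau_n)}.
$$

This contradicts (7), because $r^2/2<3/4$.

Thus $X$ is discrete, with masses $\pi_1\ge\pi_2\ge\cdots$ and $\pi_1=\omega(X)=2/5$. For an independent copy $\tilde X$,

$$
6\Bigl(1-\sum_j\pi_j^2\Bigr)\le\mathbb E|X-\tilde X|^2\le4.
$$

Hence $\frac13\le\sum_j\pi_j^2\le\frac4{25}+\frac35\pi_2$, so $\pi_2\ge\frac{13}{45}$. By (5), the squared distance between the two largest atoms is at most $\frac52+\frac{45}{13}=\frac{155}{26}<6$. This contradiction proves part 2.

### D. Lower Bound for $\mu>1$

Fix $\alpha\in(1-1/\mu,1)$. Take

$$
\tau=1,\qquad s=e^{-\ell},\qquad w=e^{-\alpha\ell},
$$

and write $Z=Z_I$. Let $V$ be the supremum of $F_0$ over $\mathcal R$ and over all dimensions $p$. In this subsection $\ell\to\infty$, and all error terms are uniform in the dimension and in the random vectors involved.

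We will show that, for a nearly optimal input in $\mathcal W$, receiver 1 cannot tell whether $X$ lies in its heaviest cluster. Signalling this event in new coordinates then gains more than it costs.

**Lemma 2.** $-(\mu-1)\log(2\ell/s)-o(1)\le V\le2-(\mu-1)\ell$.

*Proof.* The lower bound uses orthogonal signals, as in [11, Ch. 8]. Fix $\eta>0$, and put $n=\lceil2(1+\eta)\ell/s\rceil$ and $\mathcal E=sn$. Let $X$ be uniform on $\sqrt{\mathcal E}e_1,\dots,\sqrt{\mathcal E}e_n\in\mathbb R^n$, translated to have zero mean. Then $\operatorname{cov}(X)\preceq sI$ and $\omega(X)=1/n\le w$. For $0<\theta<1$ and independent standard normal $\zeta_j$,

$$
H(X|Y)=\mathbb E\log\Bigl(1+\sum_{j=2}^ne^{\sqrt{\mathcal E}(\zeta_j-\zeta_1)-\mathcal E}\Bigr)\overset{(a)}\le\frac1\theta\exp\Bigl\{\theta\Bigl(\log n-\frac{(1-\theta)\mathcal E}2\Bigr)\Bigr\},
$$

where (a) uses $\log(1+t)\le t^\theta/\theta$ and Jensen's inequality in $\zeta_2,\dots,\zeta_n$. The bound tends to zero if $(1-\theta)(1+\eta)>1$. Hence $V\ge-(\mu-1)\log n-o(1)$. Since $\eta$ is arbitrary, the lower bound follows.

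For the upper bound, let $X\in\mathcal R$ have finite entropy. Call an atom heavy if its mass exceeds $s$, and light otherwise. By (5), heavy atoms have norm at most $1$. Conditioning on whether $X$ is heavy gives

$$
I(X;Y)\le\log2+\frac12+\sum_{u\text{ light}}\pi_u\log\frac1{\pi_u}.
$$

All masses are at most $w$, and $\mu\alpha>\mu-1$. Therefore

$$
F_0(X)\le2-\mu\alpha\ell\,\Pr(\text{heavy})-(\mu-1)\ell\,\Pr(\text{light})\le2-(\mu-1)\ell.\qquad∎
$$

The next lemma combines a second moment bound with concentration, a device that goes back to Frieze [12].

**Lemma 3.** *Let $X\in\mathcal P(sI)$ satisfy $F_0(X)\ge V-w$. If $\Xi$ is independent of $Z$ and $|\Xi|\le3$, then $D(\Xi+Z\,\|\,Y)=o(\ell)$.*

*Proof.* Fix $\eta\in(0,1)$, and put $\rho^2=2(1+\eta)\ell$ and $\beta=\Pr(|X|\le\rho)$. By (5) and Lemma 2,

$$
(1-\beta)\log\frac{\rho^2}s\le H(X)\le\frac{w-V}{\mu-1}\le\log\frac{2\ell}s+o(1).
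$$

Thus $\beta\log(\rho^2/s)\ge\log(1+\eta)-o(1)$, and $\beta\ge\ell^{-2}$ for large $\ell$.

Let $r_x(z)=e^{\langle x,z\rangle-|x|^2/2}$, and define

$$
\psi(z)=\log\sum_{|x|\le\rho}\pi_xr_x(z),\qquad Q=\sum_{|x|\le\rho}\pi_x\min\{r_x(Z),e^\ell\}.
$$

The function $\psi$ is $\rho$-Lipschitz, and $Q\le e^{\psi(Z)}$. Also, $e^\psi$ is at most the density of $Y$ relative to $Z$.

For $|x|\le\rho$ and a standard normal $\zeta$, a change of measure gives

$$
\mathbb E\min\{r_x(Z),e^\ell\}\ge\Pr\bigl(|x|^2/2+|x|\zeta\le\ell\bigr)\ge\Pr(\zeta\le-\eta\ell/\rho).
$$

The last probability is $\exp\{-\eta^2\ell/(4+4\eta)-o(\ell)\}$. Hence $\mathbb EQ\ge e^{-\eta^2\ell/4}$ for large $\ell$.

For the second moment,

$$
\mathbb E\bigl[\min\{r_x(Z),e^\ell\}\min\{r_{x'}(Z),e^\ell\}\bigr]\le\min\{e^{\langle x,x'\rangle},e^\ell\}\le e+e^\ell\langle x,x'\rangle^2.
$$

The covariance constraint gives $\sum_{x'}\pi_{x'}\langle x,x'\rangle^2\le e^{-\ell}|x|^2$. Hence $\mathbb EQ^2\le e+\rho^2$. By the Paley–Zygmund inequality, for large $\ell$,

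$$
\Pr\bigl(\psi(Z)\ge-\eta^2\ell\bigr)\ge\Pr\bigl(Q\ge\tfrac12\mathbb EQ\bigr)\ge\frac{(\mathbb EQ)^2}{4\,\mathbb EQ^2}\ge e^{-\eta^2\ell}.
$$

Gaussian concentration [13, Theorem 5.6] states that $\Pr(\psi(Z)\ge\mathbb E\psi(Z)+t)\le e^{-t^2/(2\rho^2)}$ for $t\ge0$. Comparing the two bounds, we obtain

$$
\mathbb E\psi(Z)\ge-\eta^2\ell-\rho\eta\sqrt{2\ell}\ge-4\eta\ell.
$$

Finally,

$$
D(\Xi+Z\|Y)\le D(\Xi+Z\|Z)-\mathbb E\psi(\Xi+Z)\le\tfrac92+3\rho+4\eta\ell.
$$

Since $\eta$ is arbitrary, the lemma follows. ∎

**Lemma 4.** *For all large $\ell$, $\sup_{\mathcal W}F_0\le V-w$ in every dimension.*

*Proof.* Suppose that $X\in\mathcal W$ and $F_0(X)>V-w$. Then $X$ is discrete, its atoms have mass at most $w$, and some unit ball has mass at least $w$. We can therefore choose a set $\mathcal A$ of atoms in this ball with total mass $a\in[w/2,3w/2]$.

By the covariance constraint, the centroid of $\mathcal A$ has squared norm at most $s/a\le1$. Hence all points of $\mathcal A$ have norm at most $3$. Let $U=1\{X\in\mathcal A\}$. Lemma 3 gives

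$$
H(U|Y)\ge a\Bigl(\log\frac1a-D(P_{Y|U=1}\|P_Y)\Bigr)\ge a\ell\,(\alpha-o(1)). \tag{8}
$$

Put $m=\lceil16a\ell/s\rceil$, so that $\log(2m)=(1-\alpha+o(1))\ell$. Define $X'\in\mathbb R^m$ as follows. If $U=0$, let $X'=0$. If $U=1$, draw $X'$ independently and uniformly from the $2m$ points $\pm4\sqrt\ell\,e_j$.

Then $\mathbb E[X'|X]=0$ and $\operatorname{cov}(X')\preceq sI$. Adding coordinates cannot increase $\omega$. Thus $(X,X')$ belongs to $\mathcal R$ in dimension $p+m$, and

$$
F_0(X,X')\le V. \tag{9}
$$

Let $Y'$ be $X'$ plus independent standard Gaussian noise. By (6),

$$
H(X'|Y')\le2\sqrt{2ma}\,s^2+2ma\,s^4=o(a).
$$

Moreover,

$$
\begin{aligned}
H(X,X')-H(X)&=a\log(2m),\\
I(X,X';Y,Y')-I(X;Y)&=I(X';Y'|Y)\ge H(U|Y)+a\log(2m)-H(X'|Y').
\end{aligned}
$$

Together with (8), these give

$$
F_0(X,X')-F_0(X)\ge a\ell\,\bigl[\alpha-(\mu-1)(1-\alpha)-o(1)\bigr].
$$

The bracket tends to $\mu\alpha-(\mu-1)>0$. The right side therefore exceeds $w$ for large $\ell$, which contradicts (9). ∎

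Now choose $p$ with $\sup_{\mathcal R}F_0\ge V-w/4$. Lemmas 1, 2 and 4 give a trap with

$$
d\ge\tfrac12e^{-\alpha\ell},\qquad g=(\mu-1+o(1))\,\ell.
$$

Take a sequence $\alpha\downarrow1-1/\mu$, with $\ell$ sufficiently large for each $\alpha$. Then $\log d\ge-(1+o(1))g/\mu$. The reverse inequality follows from (2), and part 3 is proved.

### E. Instances With Unordered Noises

Start from an instance satisfying (4), and let $g=-\max_{\mathcal R}F_\sigma>0$. Append one coordinate $X'$, with

$$
\tilde S=\operatorname{diag}(sI,s'),\qquad\tilde K_1=\operatorname{diag}(\tau I,1),\qquad\tilde K_2=\operatorname{diag}(\sigma I,t).
$$

Put $c=\frac12\log(1+s')$ and $\epsilon=\frac\mu2\log(1+s'/t)$. Choose $s'$ so that $c>g+1$. Then choose $t>1$ so that $\epsilon<\frac12\min(1,g,\delta)$. The matrix $\tilde K_1-\tilde K_2$ is indefinite.

For every feasible $(X,X')$, the new objective satisfies $\tilde F(X,X')\le F_\sigma(X)+c$. If $X'\sim\mathcal N(0,s')$ is independent of $X$, then $\tilde F(X,X')=F_\sigma(X)+c-\epsilon$. Consequently:

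- the global maximum of $\tilde F$ lies in $[c-\epsilon,c]$;
- its maximum on $\{\omega(X)\le w\}$ lies in $[c-g-\epsilon,c-g]$;
- its maximum on $\{\omega(X)=w\}$ is at most $c-g-\delta$.

As in Lemma 1, a maximizer on $\{\omega(X)\le w\}$ is a trap. It has positive value, depth at least $\delta/2$, and gap within $\epsilon$ of $g$. This proves part 4 and completes the proof of Theorem 1.

## III. Extremal Problems With a Covariance Penalty

We now consider the more general functional

$$
G(X)=\sum_{i=1}^L\lambda_iI_{K_i}(X)-I_{K_0}(X), \tag{10}
$$

where

$$
K_0\succ0,\qquad0\prec K_1\preceq\cdots\preceq K_L,\qquad\lambda_i>0,\qquad\sum_{i=1}^L\lambda_i\le1. \tag{11}
$$

No order is assumed between $K_0$ and the other matrices. When the weights sum to one, this is the functional of [6, Theorem 2] and [4, Theorem 2]. When $L=1$ and $\lambda_1=1/\mu$, it is $F/\mu$, with $K_0$ in the role of $K_2$.

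From here on, local maximizers are taken in the quadratic Wasserstein metric $W_2$. Every local maximizer in the weak topology is also one in this sense.

**Theorem 2.** *Assume (11), let $\Lambda\succ0$, and put*

$$
G_\Lambda(X)=G(X)-\tfrac12\operatorname{tr}\bigl(\Lambda\operatorname{cov}(X)\bigr).
$$

*Then $G_\Lambda$ has exactly one local maximizer on $\mathcal P$. It is Gaussian, and it is the global maximizer. Moreover, every nonempty set $\{G_\Lambda>c\}$ is path-connected in $W_2$.*

**Remark 2.** The last assertion implies that every input has depth zero in the penalized problem: it can be joined to the optimum with an arbitrarily small drop. We do not claim that an exactly monotone path always exists. Unlike the uniqueness results of [8], the theorem ranges over all input laws.

### A. Perturbation Construction

Fix $X\in\mathcal P$ with law $\nu$ and covariance $C$. Let $f$ be a bounded function with $\mathbb Ef(X)=0$. A *direction* is a triple $(N,A,b)$, where $N$ is a real $p\times p$ matrix, $A\succeq0$ and $b\ge0$.

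For small $\epsilon>0$, let $X^\pm$ have law $(1\pm\sqrt{\epsilon b}\,f)\nu$, and define

$$
X_\epsilon^\pm=(I+\epsilon N)(X^\pm-\mathbb EX^\pm)+Z_{\epsilon A}. \tag{12}
$$

Both inputs tend to $X$ in $W_2$. With $v=\mathbb E[f(X)X]$,

$$
\operatorname{cov}(X_\epsilon^\pm)=C\pm\sqrt{\epsilon b}\,\mathbb E[f(X)XX^T]+\epsilon\dot C+o(\epsilon),\qquad\dot C=NC+CN^T+A-bvv^T. \tag{13}
$$

### B. Derivative Evaluation

For $0\le i\le L$, let $Y_i=X+Z_{K_i}$, and let $J_i$ be its Fisher information matrix. Put

$$
\Sigma_i=\operatorname{cov}(X|Y_i)=K_i-K_iJ_iK_i,\qquad T_i=I-K_iJ_i,\qquad\hat f_i=\mathbb E[f(X)|Y_i].
$$

**Lemma 5.** *As $\epsilon\downarrow0$,*

$$
\frac{I_{K_i}(X_\epsilon^+)+I_{K_i}(X_\epsilon^-)}2=I_{K_i}(X)+\frac\epsilon2\Bigl(2\operatorname{tr}(T_iN)+\operatorname{tr}(J_iA)-b\,\mathbb E\hat f_i^{\,2}\Bigr)+o(\epsilon). \tag{14}
$$

*Proof.* The density of $X^\pm+Z_{K_i}$ relative to $Y_i$ is $1\pm\sqrt{\epsilon b}\,\hat f_i$. Since $\hat f_i$ is bounded, the average of the two entropies is $h(Y_i)-\frac{\epsilon b}2\mathbb E\hat f_i^{\,2}+O(\epsilon^2)$.

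Next, put $K(u)=(I+uN)^{-1}(K_i+uA)(I+uN)^{-T}$. Then

$$
h(X_\epsilon^\pm+Z_{K_i})=\log\det(I+\epsilon N)+h(X^\pm+Z_{K(\epsilon)}).
$$

A minimum mean square error is an infimum of nonnegative linear functionals of the input law. Replacing $X$ by $X^\pm$ therefore changes it by a factor $1+O(\sqrt\epsilon)$. By Lemma 8, it follows that $J(X^\pm+Z_{K(u)})\to J_i$ uniformly over $0\le u\le\epsilon$. De Bruijn's identity now gives

$$
h(X_\epsilon^\pm+Z_{K_i})-h(X^\pm+Z_{K_i})=\epsilon\operatorname{tr}N+\frac\epsilon2\operatorname{tr}\bigl(J_i(A-NK_i-K_iN^T)\bigr)+o(\epsilon).
$$

Adding the two contributions proves (14). ∎

It is convenient to add a receiver that observes nothing. Set

$$
\lambda_{L+1}=1-\sum_{i=1}^L\lambda_i,\qquad\Sigma_{L+1}=C,\qquad J_{L+1}=T_{L+1}=0.
$$

A bar denotes the weighted average over $1,\dots,L+1$. For example, $\bar\Sigma=\sum_{i=1}^{L+1}\lambda_i\Sigma_i$.

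Let $\dot G$ be the coefficient of $\epsilon$ in $\frac12[G(X_\epsilon^+)+G(X_\epsilon^-)]$. If $X$ is a local maximizer of $G_\Lambda$, then

$$
\dot G\le\tfrac12\operatorname{tr}(\Lambda\dot C)\quad\text{for every direction}. \tag{15}
$$

Vary $N$, $A$ and $b$ separately. For the last, let $f(X)$ tend to a linear function $\xi^TX$ in $L^2$, so that $\mathbb E\hat f_i^{\,2}\to\xi^T(C-\Sigma_i)\xi$ and $v\to C\xi$. We obtain matrices $M,M'\succeq0$ such that

$$
\bar T=T_0+C\Lambda,\qquad\bar J=J_0+\Lambda-M,\qquad\bar\Sigma=\Sigma_0-C\Lambda C-M'. \tag{16}
$$

The first two conditions are of first order. The third is of second order, since it comes from averaging two opposite perturbations.

### C. A Trace Identity

For $0\le i\le L$, define

$$
\Gamma_i=(C+K_i)J_i(C+K_i)-(C+K_i)=CJ_iC-T_iC-CT_i^T+C-\Sigma_i. \tag{17}
$$

By Lemma 8, $\Gamma_i\succeq0$, and $\Gamma_i=0$ only if $X$ is Gaussian. For $1\le i,j\le L+1$, define

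$$
\kappa_{ij}=\operatorname{tr}\bigl(\Sigma_iJ_j+\Sigma_jJ_i+2T_iT_j-T_i-T_j\bigr).
$$

**Lemma 6.** *Suppose that (16) holds with $\Lambda,M,M'\succeq0$. Then*

$$
\sum_{1\le i<j\le L+1}\lambda_i\lambda_j\kappa_{ij}+\operatorname{tr}(\Lambda\Gamma_0)+\operatorname{tr}(\bar\Sigma M)+\operatorname{tr}\bigl(M'(J_0+\Lambda)\bigr)=0. \tag{18}
$$

*Every term is nonnegative, and hence zero. In particular, $X$ is Gaussian if $\Lambda\succ0$ or $\lambda_{L+1}>0$.*

*Proof.* We have $\Sigma_iJ_i=T_i-T_i^2$ for every $i$, so $\kappa_{ii}=0$. Consequently,

$$
\begin{aligned}
\sum_{i<j}\lambda_i\lambda_j\kappa_{ij}&=\operatorname{tr}\bigl(\bar\Sigma\bar J+\bar T^2-\bar T\bigr)\\
&\overset{(a)}=\operatorname{tr}\bigl((\Sigma_0-C\Lambda C)(J_0+\Lambda)+(T_0+C\Lambda)^2-T_0-C\Lambda\bigr)\\
&\qquad-\operatorname{tr}(\bar\Sigma M)-\operatorname{tr}\bigl(M'(J_0+\Lambda)\bigr)\\
&\overset{(b)}=-\operatorname{tr}(\Lambda\Gamma_0)-\operatorname{tr}(\bar\Sigma M)-\operatorname{tr}\bigl(M'(J_0+\Lambda)\bigr).
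\end{aligned}
$$

Here (a) substitutes (16). In (b), the terms without $\Lambda$ cancel, the terms quadratic in $\Lambda$ cancel, and the linear terms are collected by (17). This proves (18).

The last three terms of (18) are traces of products of two positive semidefinite matrices. It remains to bound $\kappa_{ij}$. For $i<j\le L$, put $\Delta=K_j-K_i\succeq0$. Expanding the definition and using part 3 of Lemma 8,

$$
\begin{aligned}
\kappa_{ij}&=\operatorname{tr}(\Delta J_i)-\operatorname{tr}\bigl((\Delta+\Delta J_i\Delta)J_j\bigr)\\
&\ge\operatorname{tr}(\Delta J_i)-\operatorname{tr}\bigl((\Delta+\Delta J_i\Delta)(J_i^{-1}+\Delta)^{-1}\bigr)=0.
\end{aligned}
$$

For $j=L+1$,

$$
\kappa_{i,L+1}=\operatorname{tr}(CJ_i-T_i)=\operatorname{tr}\bigl(\Gamma_i(C+K_i)^{-1}\bigr)\ge0.
$$

Thus all terms vanish. If $\Lambda\succ0$, then $\Gamma_0=0$. If $\lambda_{L+1}>0$, then $\Gamma_1=0$. ∎

### D. Proof of Theorem 2

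Suppose that $X=X_B\sim\mathcal N(0,B)$, and put $P_i=(B+K_i)^{-1}$. Then $J_i=P_i$ and $T_i=BP_i$, so the first two conditions in (16) give

$$
\sum_{i=1}^L\lambda_iP_i+M=P_0+\Lambda,\qquad BM=0. \tag{19}
$$

These are the KKT conditions. We need their sufficiency in the following penalized form, which follows from the path of [4]. The proof is in Appendix B.

**Lemma 7.** *If (19) holds with $B,M,\Lambda\succeq0$, then every $X\in\mathcal P$ with covariance $C$ satisfies*

$$
G(X)-G(X_B)\le\tfrac12\operatorname{tr}\bigl(\Lambda(C-B)\bigr).
$$

*The inequality is strict if $\Lambda\succ0$ and $C\ne B$.*

By Lemma 6, every local maximizer of $G_\Lambda$ is Gaussian. By Lemma 7, it is global, and any two local maximizers have the same covariance. There is therefore at most one.

It remains to show that every path component $\mathcal U$ of $\{G_\Lambda>c\}$ contains a local maximizer. We have

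$$
G(X)\le\frac12\sum_{i=1}^L\lambda_i\log\det\bigl(I+K_i^{-1}\operatorname{cov}(X)\bigr).
$$

Since $\Lambda\succ0$, the covariances are bounded on $\mathcal U$, and $c^*=\sup_{\mathcal U}G_\Lambda$ is finite. Choose $\nu_n\in\mathcal U$ with $G_\Lambda(\nu_n)\to c^*$ and $\nu_n\to\nu$ weakly. Lemma 9 and Fatou's lemma give $G_\Lambda(\nu)\ge c^*$.

By Lemma 9 again, $G((1-t)\nu_n+t\nu)\to G(\nu)$ uniformly in $t\in[0,1]$. The penalty is affine along this segment, so

$$
G_\Lambda\bigl((1-t)\nu_n+t\nu\bigr)=(1-t)G_\Lambda(\nu_n)+tG_\Lambda(\nu)+o(1)>c
$$

for large $n$. The segment is $W_2$-continuous. Hence $\nu\in\mathcal U$, and $\nu$ maximizes $G_\Lambda$ on $\mathcal U$.

Finally, $\mathcal U$ is open, because $G_\Lambda$ is $W_2$-continuous and $W_2$-balls are convex under mixing. Thus $\nu$ is a local maximizer. This proves existence and shows that there is only one component, which completes the proof of Theorem 2.

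## IV. Constrained Inputs With Vanishing Third Moments

The argument of Section III cannot apply to the traps of Section II. The step that fails is the term of order $\sqrt\epsilon$ in (13). It cancels on average under a linear penalty, but it can violate a hard constraint. For linear $f$, this term is a third moment.

**Theorem 3.** *Assume (11) and let $S\succ0$. Assume also that either $\sum_{i=1}^L\lambda_i<1$, or $L=1$ and $K_1-K_0$ is nonsingular. Let $X$ be a local maximizer of $G$ on $\mathcal P(S)$. Suppose that $X$ and $-X$ have the same law, or that $\mathbb E|X|^3<\infty$ and $\mathbb E[X\otimes X\otimes X]=0$. Then $X$ is Gaussian and is a global maximizer.*

**Remark 3.** For problem (1), the theorem covers every $\mu>1$, and covers $\mu=1$ when $K_1-K_2$ is nonsingular. This includes all the instances constructed in Section II, so none of their traps is symmetric. Local maximality is required among all feasible inputs, including asymmetric ones.

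### A. Lagrange Multipliers

Fix a bounded $f$ with

$$
\mathbb Ef(X)=0,\qquad\mathbb E[f(X)XX^T]=0. \tag{20}
$$

Let $\mathcal V=\ker(S-C)$. If the quadratic form $\dot C$ is negative definite on $\mathcal V$, then (13) and a Schur complement show that both $X_\epsilon^\pm$ are feasible for small $\epsilon$. Hence $\dot G\le0$.

The direction $(-I,0,0)$ has this property, since $C$ agrees with $S$ on $\mathcal V$. By linearity and continuity, $\dot G\le0$ whenever $\dot C$ is negative semidefinite on $\mathcal V$.

Maximizing $\dot G$ over these directions is thus a conic linear program with value zero and a strictly feasible point. Strong duality [18, Sec. 5.9] gives $\Lambda\succeq0$ with $(S-C)\Lambda=0$ for which (15) holds. If $\mathcal V=\{0\}$, we simply take $\Lambda=0$. Varying $N$ gives

$$
\bar T-T_0=C\Lambda=S\Lambda.
$$

Since $S$ is invertible, $\Lambda$ does not depend on $f$.

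To obtain (16), we must approximate $\xi^TX$ in $L^2$ by bounded functions satisfying (20). The linear map

$$
\mathcal T:f\mapsto\bigl(\mathbb Ef(X),\ \mathbb E[f(X)XX^T]\bigr)
$$

on bounded functions has finite-dimensional range. It therefore has a continuous linear right inverse $\mathcal T^+$ on that range. Put $f_n(x)=\xi^Tx\,1\{|x|\le n\}$. Under either hypothesis on $X$, $\mathcal Tf_n\to0$. The functions $f_n-\mathcal T^+\mathcal Tf_n$ give the required approximation. Thus (16) holds, and Lemma 6 applies.

### B. Proof of Theorem 3

If $\lambda_{L+1}>0$, Lemma 6 shows directly that $X$ is Gaussian.

Otherwise $L=1$, $\lambda_1=1$, and $K_1-K_0$ is nonsingular. Lemma 6 gives $M'=0$ and $\Sigma_1M=0$. By part 4 of Lemma 8, $CM=0$. Using (16), (17) and the identity $\Gamma_i(C+K_i)^{-1}=CJ_i-T_i$, we find

$$
\begin{aligned}
\Gamma_1-\Gamma_0&=M'-CMC=0,\\
\Gamma_1(C+K_1)^{-1}-\Gamma_0(C+K_0)^{-1}&=-CM=0.
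\end{aligned}
$$

The matrix $(C+K_1)^{-1}-(C+K_0)^{-1}$ is nonsingular. Hence $\Gamma_0=0$, and $X$ is again Gaussian.

In both cases (19) holds with $B=\operatorname{cov}(X)$. For any $X'\in\mathcal P(S)$, Lemma 7 and $(S-B)\Lambda=0$ give

$$
G(X')-G(X)\le\tfrac12\operatorname{tr}\bigl(\Lambda(\operatorname{cov}(X')-S)\bigr)\le0.
$$

This completes the proof of Theorem 3.

## V. Conclusion

The Liu–Viswanath inequality cannot be proved in general by a continuous feasible deformation of the input along which its own objective is monotone. This gives a precise reason for the channel enhancement of [2] and the product space of [4]. For $\mu>1$, the worst obstruction at a large gap $g$ has depth $e^{-(1+o(1))g/\mu}$ along our sequence of instances, and no instance does worse. The obstructions disappear under a positive definite covariance penalty. Under the assumptions of Theorem 3, they also cannot occur at inputs with vanishing third moments.

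We have not determined the smallest dimension admitting a trap for a given $\mu$, nor whether traps exist under a total power constraint.

## Appendix A. Preliminaries on Fisher Information

**Lemma 8.** *Let $X$ have finite covariance $C$, let $K\succ0$, and let $J=J(X+Z_K)$ be the Fisher information matrix.*

1. *The map $K\mapsto h(X+Z_K)$ is continuously differentiable with gradient $J/2$, and $\operatorname{cov}(X|X+Z_K)=K-KJK$.*
2. *$(C+K)^{-1}\preceq J\preceq K^{-1}$. Equality holds on the left if and only if $X$ is Gaussian.*
3. *For $\Delta\succeq0$, $J(X+Z_{K+\Delta})\preceq(J^{-1}+\Delta)^{-1}$.*
4. *The matrices $\operatorname{cov}(X|X+Z_K)$ and $C$ have the same kernel.*

Here $\operatorname{cov}(X|Y)$ is the error covariance of the conditional mean. Part 1 consists of de Bruijn's identity and the complementary identity [14]. Part 2 follows from the Cramér–Rao inequality [15] and part 1. In the equality case $X+Z_K$ is Gaussian, and division of characteristic functions shows that $X$ is Gaussian. Part 3 is the matrix Fisher information inequality [16], [2].

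For part 4, note that every posterior law of $X$ is equivalent to its prior law. Hence $\xi^TX$ has zero posterior variance only if it is constant.

**Lemma 9.** *The set $\mathcal P(S)$ is weakly compact, and $I_K$ is weakly continuous on it for every $K\succ0$.*

*Proof.* Bounded second moments give tightness and convergence of means. Fatou's lemma preserves the covariance bound.

If $X_n\to X$ weakly in $\mathcal P(S)$, the densities of $X_n+Z_K$ converge pointwise. They are uniformly bounded and have uniformly bounded second moments. These three conditions imply convergence of the differential entropies [17, Theorem 1]. ∎

## Appendix B. Proof of Lemma 7

We use the path of Xu and Chen [4, Sec. III], parameterized by the matrices $P=(B+K)^{-1}$. On the convex set of $P\succ0$ with $K=P^{-1}-B\succ0$, define

$$
\Phi(P)=I_K(X)-I_K(X_B),\qquad\Gamma(P)=P^{-1}J(X+Z_K)P^{-1}-P^{-1}.
$$

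Parts 1 and 2 of Lemma 8 give $\nabla\Phi=-\Gamma/2$ and

$$
B-C+(B-C)(C+K)^{-1}(B-C)\preceq\Gamma(P)\preceq B+BK^{-1}B. \tag{21}
$$

The map $\Gamma$ is nondecreasing in $P$. To see this, put $R=B+K$ and $J=J(X+Z_K)$, and let $\Delta\succeq0$. Then

$$
(R+\Delta)J(X+Z_{K+\Delta})(R+\Delta)\overset{(a)}\preceq(R+\Delta)(J^{-1}+\Delta)^{-1}(R+\Delta)\overset{(b)}\preceq RJR+\Delta.
$$

Here (a) is part 3 of Lemma 8, and (b) is the Schur complement inequality for

$$
\begin{pmatrix}J^{-1}&R\\R&RJR\end{pmatrix}+\begin{pmatrix}\Delta&\Delta\\\Delta&\Delta\end{pmatrix}\succeq0.
$$

Subtracting $R+\Delta$ gives $\Gamma((R+\Delta)^{-1})\preceq\Gamma(R^{-1})$.

Put $P_{L+1}=0$ and $\Phi(0)=0$, which is the limit of $\Phi(tP_0)$ as $t\downarrow0$. For $0\le\gamma<1$, let $\Gamma_{i,\gamma}=\Gamma(P_0+\gamma(P_i-P_0))$. Both $P_i$ and $\Gamma_{i,\gamma}$ are nonincreasing in $i=1,\dots,L+1$. Therefore

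$$
\begin{aligned}
G(X)-G(X_B)&=\sum_{i=1}^{L+1}\lambda_i\bigl(\Phi(P_i)-\Phi(P_0)\bigr)\\
&=-\frac12\int_0^1\sum_{i=1}^{L+1}\lambda_i\operatorname{tr}\bigl((P_i-P_0)\Gamma_{i,\gamma}\bigr)\,d\gamma\\
&\overset{(a)}\le-\frac12\int_0^1\operatorname{tr}\bigl((\Lambda-M)\bar\Gamma_\gamma\bigr)\,d\gamma\\
&\overset{(b)}\le\frac12\operatorname{tr}\bigl(\Lambda(C-B)\bigr).
\end{aligned}
$$

Step (a) follows by averaging $\operatorname{tr}((P_i-P_j)(\Gamma_{i,\gamma}-\Gamma_{j,\gamma}))\ge0$ with weights $\lambda_i\lambda_j$ and using (19). Step (b) uses (21) and $BM=0$. If $\Lambda\succ0$ and $C\ne B$, the quadratic term on the left of (21) makes (b) strict. ∎

**Remark 4.** These estimates also verify the classical path in the degraded case. Let $L=1$ and $K_1\preceq K_0$. Let $X_B$ be a Gaussian maximizer on $\mathcal P(S)$, so that (19) holds with $(S-B)\Lambda=0$. For a feasible $X$ independent of $X_B$,

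$$
G\bigl(\sqrt t\,X+\sqrt{1-t}\,X_B\bigr)-G(X_B)=\lambda_1\Phi(tP_1)-\Phi(tP_0).
$$

Since $\Gamma(tP_1)\succeq\Gamma(tP_0)$, the derivative in $t$ is at most $-\frac12\operatorname{tr}((\Lambda-M)\Gamma(tP_0))$. By (21), this is at most $\frac12\operatorname{tr}(\Lambda(C-S))\le0$. The objective is thus nondecreasing as $t$ goes from $1$ to $0$.
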